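# Mixed-Handedness Traps for Block Stochastic Riemannian Subgradient Methods in Cryo-EM Orientation Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryo-EM orientations can be estimated from common lines by minimizing the least unsquared deviations (LUD) objective. Zhang, Gou, Liu, Wang and Ye give a stationarity guarantee, from any starting point, for a block stochastic Riemannian subgradient method applied to this objective. We show that it cannot be strengthened to a recovery guarantee from any starting point, even for perfect data. Take $K$ uniformly random orientations, a fixed detection rate $p\in[1/2,1]$, and uniformly random outliers. With probability tending to one as $K\to\infty$, LUD has exponentially many spurious local minima, in which about 40% of the images describe the mirror image of the molecule. These minima have mean squared error at least $2.6$ and satisfy the spectral norm inequality constraint for any prescribed parameter above $2/3$. Each lies in a region of width independent of $K$, which confines the subgradient method and its stochastic variants, at small step sizes, for a time exponential in the inverse step length.

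## 1 Introduction

Single-particle cryo-EM records many two-dimensional projections of a molecule in unknown orientations. The Fourier transforms of any two projections agree along a line. These common lines constrain the orientations, but many are detected incorrectly, so a robust fit is needed.

Common lines cannot distinguish a molecule from its mirror image. This is harmless when every image is assigned the same handedness. We study what happens when a robust objective is minimized locally and different images take different hands.

**Related work.** Singer and Shkolnisky [1] introduced spectral and semidefinite methods for common lines and the uniform outlier model used below. Wang, Singer and Wen [2] proposed LUD, with a spectral norm constraint against clustered viewing directions. Pan et al. [3] and Zhang et al. [4] minimize LUD without relaxation. The latter adapt the ReSync method of Liu, Li and So [5], which provably recovers rotations from corrupted *full* relative rotations after spectral initialization. For common lines, [4, Theorem 1] bounds a stationarity measure, following [6].

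The closest negative results we know concern other problems. Maunu and Lerman [7] construct spurious fixed points for unsquared rotation averaging using adversarial outliers. Wilson and Bindel [8] study how noise creates local minima in rotation averaging. Criscitiello et al. [9] design sensor networks in which reflecting part of the configuration gives a spurious minimum. Partial reflection is also our mechanism. Here, however, the ground truth is uniformly random and no outliers are needed. We know of no earlier proof of spurious minima for common-line LUD in this model.

**Motivations.** The synthetic experiments in [4] recover the orientations very accurately at $p=0.5$, while the theory promises only stationarity. One might hope to close this gap by proving that good data leave no bad minima, that sampling noise escapes them, or that the spectral norm constraint excludes them. We test all three possibilities.

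**Main contributions.** For uniform orientations and outliers, fixed $p\ge1/2$, and large $K$, we prove the following with high probability.

- LUD has $2^{\Omega(K)}$ inequivalent local minima, far from the truth in both hands. They persist under sufficiently fine rounding of the data and under the spectral norm inequality constraint.
- When started within a constant distance of our configurations and run with small steps, ReSync never escapes. Its SGD, BCD and BSGD variants remain for a time exponential in the inverse step length.
- The construction is explicit. Its stability reduces to three one-dimensional inequalities that can be checked with a calculator.

## 2 Problem formulation

Let $R_1^*,\dots,R_K^*\in\mathrm{SO}(3)$ be independent and uniform. The viewing direction $v_i=\pm R_i^*e_3$ is taken in the upper hemisphere and has colatitude $\theta_i$. For directions $u,v$, let $\ell(u,v)$ be the unit vector orthogonal to both whose height $z=\ell\cdot e_3$ is nonnegative. Write $\ell_{ij},z_{ij}$ for the pair $v_i,v_j$. Matrix norms are Frobenius norms unless marked, and $[x]y=x\times y$.

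**Data model.** Independently, each pair $\{i,j\}$ is an *inlier* with probability $p$. In that case $c_{ij}=R_i^{*T}\ell_{ij}$ and $c_{ji}=R_j^{*T}\ell_{ij}$; the common sign is immaterial. Otherwise $c_{ij},c_{ji}$ are independent uniform unit vectors in $e_3^\perp$. An *$\varepsilon$-rounding* moves each $c_{ij}$ arbitrarily on this circle by at most $\varepsilon$.

**LUD formulation.** The problem is
$$\min_{R\in \mathrm{SO}(3)^K} f(R)=\sum_{i\ne j}|R_ic_{ij}-R_jc_{ji}|.\tag{1}$$
The constraint of [2] is $\|\Gamma(R)\|_2\le\alpha K$, where $\Gamma(R)$ is the Gram matrix of the $2K$ vectors $R_ie_1,R_ie_2$. The ground truth has $\|\Gamma\|_2/K\to2/3$.

Put $J=\operatorname{diag}(1,1,-1)$. Since $Jc_{ij}=c_{ij}$, replacing every $R_i$ by $JR_iJ$ preserves $f$. We therefore measure error against the better of the two hands:
$$\mathrm{MSE}(R)=\min_{k\in\{0,1\}}\ \min_{O\in \mathrm{SO}(3)}\frac1K\sum_i\|J^kR_i^*J^k-OR_i\|^2 .$$

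**Subgradient methods.** A subgradient is specified by vectors $s_{ij}=-s_{ji}$. Here $s_{ij}$ is the unit vector along $R_ic_{ij}-R_jc_{ji}$, or any vector of norm at most one if that residual vanishes. We consider
$$R_i^{t+1}=\mathrm{Qr}\Big(R_i^t-\mu_t\,\mathcal P_{R_i^t}\sum_{j\in\mathcal N_i^t}s_{ij}c_{ij}^T\Big),\tag{2}$$
where $\mathcal P$ is tangent projection and $\mathrm{Qr}$ is the QR retraction. We make three assumptions:

- The step $\mu_t$ and the vectors $s_{ij}$ are chosen before the sets $\mathcal N_i^t$ are drawn.
- Each set has at most $n$ elements.
- Given the past, $\Pr(j\in\mathcal N_i^t)$ is the same number $\varpi$ for all $i\ne j$.

This covers ReSync, its SGD, BCD and BSGD variants in [4] with uniform sampling, and the version that draws a fresh random partition at each iteration.

## 3 Proposed construction

### 3.1 Mixing the two hands

Split $[K]$ into *classes* $A$ and $B$, and define
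$$R_i^B=R_i^*\quad(i\in A),\qquad R_i^B=JR_i^*J\quad(i\in B).$$
An inlier within a class has zero residual, so it can exert any force of norm at most one. An inlier between classes has residual $\pm2z_{ij}e_3$ and exerts a unit vertical force.

Stability requires two things. The internal forces must hold each class rigid against the other. The two rigid classes must also resist turning relative to each other.

### 3.2 Choosing the mirrored images

Set $t_0=0.71$, $t_1=1.52$, and $\sigma_k=\cos t_k$. For an odd integer $N\ge3$, use colatitude $\theta$ and azimuth $\phi$ to define
$$\mathcal B_N=\{\theta>t_1\}\cup\{t_0<\theta\le t_1,\ \cos N\phi>0\}.$$
As $N\to\infty$, its indicator converges weak-* to
$$b(\theta)=\tfrac12\mathbf 1_{\theta>t_0}+\tfrac12\mathbf 1_{\theta>t_1}.$$
Put $a=1-b$. The mirrored fraction is $\beta=(\sigma_0+\sigma_1)/2=0.404568\ldots$.

For large $N$, internal rigidity depends essentially on the averages $a,b$ alone. Resistance to tilting the mirror comes from pairs in different classes whose common line is horizontal, that is, whose viewing directions lie in a common vertical plane. The stripes increase the number of such pairs without changing the averages. Because $N$ is odd, the lines of $\mathcal B_N$ in almost every vertical plane form a single arc of length $\pi-t_0-t_1$.

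Call $B$ *admissible* if it differs from $B^\circ=\{i:v_i\in\mathcal B_N\}$ in at most $\varepsilon K$ indices, all with $t_0<\theta_i\le t_1$.

### 3.3 Trapping regions

Given $B$, use the coordinates $U_i=R_iR_i^{*T}$ on $A$ and $U_i=R_iJR_i^{*T}$ on $B$. At $R^B$ these equal $I$ and $J$, respectively. Let $M_C$ be the mean of the $U_i$ over a class $C$, and let $C(i)$ be the class of $i$. For $0<\varrho\ll r\ll1$, define
$$V_i=\frac{\|U_i-M_{C(i)}\|^2}{r^2},\qquad V_0=\frac{1}{K\varrho^2}\sum_{i=1}^K\|U_i-M_{C(i)}\|^2,\qquad V_*=\frac{\|M_B-M_AJ\|^2}{r^2}.$$
Let $\Omega_B$ be the set on which all $K+2$ functions are at most one. It is compact and invariant under global rotation.

## 4 Trapping analysis

**Theorem 1.** *Fix $p\in[1/2,1]$ and $\alpha>2/3$. There are positive constants $N,r,\varrho,\varepsilon,c$, independent of $K$, such that with probability tending to one the following holds for every $\varepsilon$-rounding of the data. There are at least $2^{cK}$ admissible sets $B$, their regions $\Omega_B$ are pairwise disjoint, and:*

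1. *$\Omega_B$ contains every $R$ with $\max_i\|R_i-R_i^B\|\le c$.*
2. *Every $R\in\Omega_B$ satisfies*
$$\mathrm{MSE}(R)\ge2.6,\qquad f(R)-f(R^*)\ge0.48\,pK^2,\qquad\|\Gamma(R)\|_2<\alpha K.$$
3. *The interior of $\Omega_B$ contains a local minimizer of (1).*

**Theorem 2.** *On the same event, let $B$ be admissible and $\max_i\|R_i^0-R_i^B\|\le c$. If $n\mu_t\le h\le c$ for all $t$, then the iterates (2) satisfy*
$$\Pr\big(R^t\notin\Omega_B\text{ for some }t\le T\big)\le(K+2)(T+1)e^{-c/h}.$$
*The full subgradient method never leaves $\Omega_B$.*

For the step size $\mu_t=(T+1)^{-1/2}$ of [4, Theorem 1], the bound becomes $(K+2)(T+1)e^{-c\sqrt{T+1}/n}$, which tends to zero as $T\to\infty$. Thus no bound on the error or the objective gap that vanishes with $T$ can hold for all initial points. This is so even for $p=1$ without rounding, where $f(R^*)=0$.

Both theorems are proved in Appendix A, using the inequalities of the next section.

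## 5 Numerical verification

**Settings.** Define $\bar b(\theta)=\int_\theta^{\pi/2}b(t)\sin t\,dt$, and define $\bar a=\cos\theta-\bar b$ likewise. On the three intervals separated by $t_0,t_1$, the function $\bar b$ equals $\beta$, $(\cos\theta+\sigma_1)/2$ and $\cos\theta$.

Let $w(\theta)=2\sin(\theta/2)$. Let $\chi=0.07$ on $(0.6,0.85]\cup(1.1,t_1]$ and $\chi=0$ elsewhere. Put
$$I(\theta)=\int_\theta^{t_1}a(t)\sin t\,\sin(t-\chi(t))\,dt,\qquad Y(\theta)=\frac1{w(\theta)}\int_0^\theta a(t)w(t)\sin t\,dt,$$
$$H=I+Y\sin\chi,\qquad G(\theta)=\int_0^\theta\bar b,\qquad D(\theta)=\frac{\theta\,\bar b(\theta)}{\cos\theta}-\int_0^\theta\big(b(t)\sin^2t+\bar a(t)\big)\,dt.$$

Extend $b$ evenly to the sphere, which carries the uniform probability measure. Let $b_l$ be its spherical harmonic component of degree $l$, and let $P_l$ be the Legendre polynomial. Set
$$\Delta=\sin(t_0+t_1)-4\int_0^{\pi/2}\bar a\bar b,\qquad \Lambda=\sum_{l=2,4,\dots}\frac{2l(l+1)P_l(0)^2}{(2l-1)(2l+1)(2l+3)}\|b_l\|^2 .$$

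**Lemma 1.**

(a) *$H-G\cos\theta/w\ge0.0008$ on $(0,t_1]$.*

(b) *$D\ge0.003$ on $[t_0,\pi/2]$.*

(c) *$\Delta>4\pi\Lambda$.*

**Rigidity of $A$: proof of (a).** On $(0,t_0]$, the ratio $G/w=\beta\theta/w$ increases, and it is below $0.408$ at $\theta=0.4$. At $t_0$, the function $G-0.415w$ has value below $-0.0012$ and derivative below $0.0155$. On $[t_0,t_1]$ its second derivative is $-\frac12\sin\theta+0.2075\sin(\theta/2)<-0.17$. It therefore rises by at most $0.0155^2/0.34<0.0008$.

Hence $G/w\le k$, where $k=0.408$ on $(0,0.4]$ and $k=0.415$ on $(0.4,t_1]$.

On $(0,t_0]$ we have $Y=\frac23(1-\cos\theta)$. On $[t_0,t_1]$ we have $Y=\frac23\big(y^2+\sin^3(t_0/2)/y\big)$ with $y=\sin(\theta/2)$. This is increasing and at least $\frac13(1-\cos\theta)$.

Let $E=I+Y_-\sin\chi-k\cos\theta$, with the lower bounds $Y_-\le Y$ given in the table. The values of $I$ follow from the antiderivative $\frac t2\cos\chi-\frac14\sin(2t-\chi)$. The last two columns are lower bounds for $E$.

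| Interval | $a$ | $\chi$ | $Y_-$ | $I$, left end | $E$, left end | $E$, right end |
|---|---|---|---|---|---|---|
| $(0,0.4]$ | 1 | 0 | 0 | 0.41088 | 0.0028 | 0.0144 |
| $(0.4,0.6]$ | 1 | 0 | 0 | 0.39022 | 0.0079 | 0.0013 |
| $(0.6,0.71]$ | 1 | 0.07 | $\frac23(1-\cos\theta)$ | 0.34389 | 0.0095 | 0.0033 |
| $(0.71,0.85]$ | 1/2 | 0.07 | $\frac23(1-\sigma_0)$ | 0.30685 | 0.0033 | 0.0121 |
| $(0.85,1.1]$ | 1/2 | 0 | 0 | 0.27475 | 0.0008 | 0.0011 |
| $(1.1,1.52]$ | 1/2 | 0.07 | $\frac13(1-\cos\theta)$ | 0.18936 | 0.0138 | 0.0010 |

On each interval, $E'=\sin\theta\,(\text{const}-a\sin(\theta-\chi))$. The bracket decreases, so $E$ is smallest at an endpoint. This proves (a).

**Rigidity of $B$: proof of (b).** We have $D(t_0)=\beta t_0(1+1/\sigma_0)-\sin t_0>0.0141$. On $[t_0,t_1]$,
$$2D'=-\cos\theta(1-\cos\theta)+\sigma_1\big(1+\sec\theta+\theta\sin\theta\sec^2\theta\big).$$
The first term is at least $-1/4$. The second increases, exceeds $0.158$ at $t_0$, and exceeds $1/4$ at $0.95$. Beyond $t_1$ we have $D'=\cos^2\theta\ge0$. Hence $D\ge0.0141-0.24\cdot0.046>0.003$.

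**Stability of the mirror: proof of (c).** Since $4\bar a\bar b=\cos^2\theta-(\bar a-\bar b)^2$,
$$4\int\bar a\bar b=\frac\pi4-\int_0^{t_0}(\cos t-2\beta)^2dt-\sigma_1^2(t_1-t_0)-\int_{t_1}^{\pi/2}\cos^2t\,dt=0.7711\ldots\tag{3}$$
As $\sin2.23=0.79048\ldots$, we get $\Delta>0.0193$.

The coefficients in $\Lambda$ decrease, beginning with $1/35$ and $5/616$. Moreover,
$$\|b_2\|^2=\tfrac5{16}(\sigma_0-\sigma_0^3+\sigma_1-\sigma_1^3)^2=0.04344\ldots,\qquad\sum_{l>0}\|b_l\|^2=\tfrac{\sigma_0+3\sigma_1}4-\beta^2=0.06399\ldots$$
Thus $4\pi\Lambda\le4\pi(0.0435/35+0.0206\cdot5/616)<0.0178$. ∎

## 6 Conclusion and Limitations

The unsquared loss lets a consistent group of images resist measurements that disagree with it. We have shown that two groups of opposite handedness can resist each other in this way. A recovery theorem for the small-step methods of [4] must therefore use a property of the initialization, even with perfect data.

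The results are asymptotic. We have not estimated the constants or run simulations, and we make no claim for the particular sample sizes or angular resolution used in [4]. We do not show that spectral or random initialization enters a trap. The range $p<1/2$ remains open, as does the equality-constrained ReSync-norm iteration.

## A Proof of Theorems 1 and 2

We show that near the boundary of $\Omega_B$ every negative subgradient points inward. Certifying stability by internal forces is standard in rigidity theory [10]. The simultaneous control of mean and maximum errors, and averaging over triangles, follow the analysis near the ground truth in [5]. The exit bound uses the exponential drift method of [11].

Write $m_{ij}=R_i^*c_{ij}$, so that $R_ic_{ij}=U_im_{ij}$. The data are unrounded until Section A.4.

### A.1 Construction of the internal forces

**Lemma 2.** *There are $\eta\in(0,1/4]$ and antisymmetric vector fields $S_A(u,v)$, $S_B(u,v)$ of norm at most $1-\eta$ such that, for uniform $v$ and for $u$ of colatitude $\theta$,*
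$$\mathbb E_v[a(v)\,\ell\times S_A(u,v)]=\mathbb E_v[b(v)\,\ell\times e_3]\qquad(0<\theta\le t_1),$$
$$\mathbb E_v[b(v)\,\ell\times S_B(u,v)]=\mathbb E_v[a(v)\,\ell\times e_3]\qquad(t_0<\theta\le\pi/2).$$
*As $u$ varies, the functions $\ell(u,\cdot)\times S_C(u,\cdot)$ form a relatively compact subset of $L^1$.*

*Proof.* Our fields will be equivariant under reflections in vertical planes. All four expectations are then parallel to $e_3\times u$. Since $(e_3\times u)\cdot(\ell\times S)=z\,S\cdot u$, the first identity reduces to
$$\mathbb E_v[a\,z\,S_A\cdot u]=\cos\theta\;\mathbb E_v[b\,z],$$
and the second reduces in the same way.

Let $v$ have colatitude $t$, azimuth difference $\phi\in[0,\pi]$ from $u$, and angle $\gamma$ to $u$. The spherical law of cosines gives $d\gamma/d\phi=\sin\theta\sin t\sin\phi/\sin\gamma=z$. Hence
$$\mathbb E_v[zF(t,\gamma)]=\frac2\pi\int_0^{\pi/2}\langle F\rangle\sin t\,dt,\qquad\langle F\rangle:=\frac12\int_{|\theta-t|}^{\theta+t}F\,d\gamma.\tag{4}$$
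In particular, $\langle1\rangle=\min(\theta,t)$. The required identities become
$$\int a\,\langle S_A\cdot u\rangle\sin t\,dt=G(\theta)\cos\theta,\qquad\int b\,\langle S_B\cdot u\rangle\sin t\,dt=\cos\theta\int_0^\theta\bar a.\tag{5}$$
We define each field for $\theta<t$ within its colatitude range. We then extend it by antisymmetry, and by zero outside that range.

*Class $A$.* By Lemma 1(a), $\lambda=G\cos\theta/(wH)$ lies in $[0,1-\eta]$ for some $\eta>0$. Put $P=\lambda(\theta)\sin(t-\chi(t))$ and $Q=\lambda(t)\sin\chi(t)$. Define
$$S_A(u,v)=\frac{P+Q}{2\sin(t/2)}\frac{u-v}{|u-v|}+\frac{P-Q}{2\cos(t/2)}\frac{u+v}{|u+v|}.$$
Its squared norm is $(P^2+Q^2+2PQ\cos t)/\sin^2t$. This is increasing in $P,Q\ge0$ and equals one at $(P,Q)=(\sin(t-\chi),\sin\chi)$. Thus $|S_A|\le1-\eta$.

We have $\langle\sin(\gamma/2)\rangle=w(\theta)\sin(t/2)$ and $\langle\cos(\gamma/2)\rangle=w(\theta)\cos(t/2)$. Therefore
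$$\langle S_A(u,v)\cdot u\rangle=w(\theta)P,\qquad\langle S_A(v,u)\cdot v\rangle=w(\theta)Q.$$
In (5), partners of larger colatitude contribute $\lambda wI$, and partners of smaller colatitude contribute $\lambda wY\sin\chi$. The total is $\lambda wH=G\cos\theta$.

*Class $B$.* Put $S_B(u,v)=\lambda_B(\theta)u$. For a partner with $t<\theta$, we have $\langle\cos\gamma\rangle=\cos\theta\sin t$. So (5) reads
$$\lambda_B(\theta)=\frac{\cos\theta}{\theta\,\bar b(\theta)}\Big(\int_0^\theta\bar a+\int_{t_0}^\theta\lambda_B(t)b(t)\sin^2t\,dt\Big).$$
By Lemma 1(b), after decreasing $\eta$, the right side is a contraction in the supremum norm. It sends continuous $[0,1]$-valued functions to continuous $[0,1-\eta]$-valued functions. Take its fixed point.

Finally, $\lambda,\lambda_B,\chi$ have one-sided limits everywhere. Every sequence of points $u$ therefore has a subsequence along which the fields converge for almost every $v$. Bounded convergence gives relative compactness. ∎

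### A.2 Stability of the mirror

Let $\nu=p\nu_{\rm in}+(1-p)\nu_{\rm out}$ be the law of $(m_{12},m_{21})$ restricted to the event $v_1\notin\mathcal B_N$, $v_2\in\mathcal B_N$. For orthogonal $W$ with determinant $-1$, define
$$\Phi(W)=\int|m-Wm'|\,d\nu,\qquad\mathcal T(W)=\int m\times\frac{m-Wm'}{|m-Wm'|}\,d\nu .$$
Uniformly in $W$,
$$\nu\{|m-Wm'|\le\iota\}=O(\iota).\tag{6}$$
For inliers, this follows from $|\ell-W\ell|\ge2|e\cdot\ell|$, where $e$ is a unit vector with $We=-e$. For outliers, it follows from bounded density. Consequently $\mathcal T$ is continuous, and along $W=e^{\psi[x]}J$ we have $d\Phi/d\psi=-x\cdot\mathcal T(W)$.

**Lemma 3.** *Let $p\ge1/2$ and let $N$ be sufficiently large and odd. Then $\mathcal T(J)=0$. Moreover, there is $\psi_0>0$ such that $-x\cdot\mathcal T(e^{\psi[x]}J)>0$ for all unit $x$ and $0<\psi\le\psi_0$.*

*Proof.* Symmetry under rotation by $2\pi/N$ makes $\mathcal T(J)$ vertical. Symmetry under $\phi\mapsto-\phi$ then makes it zero. This applies separately to the inlier and outlier parts.

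*Inliers.* All integrands are even, so we may symmetrize $\ell$ over the whole sphere. Then $\ell(u,v)$ is uniform for independent uniform lines $u,v$. Given $\ell$, their angles $\gamma,\gamma'\in[0,\pi)$ in $\ell^\perp$ have density $|\sin(\gamma-\gamma')|/(2\pi)$, by the Blaschke–Petkantschin formula [12].

The integral of this density over an arc of length $L$ times its complement is $\sin L/\pi$. By Section 3.2, the density $d(\ell)$ of $\nu_{\rm in}$ therefore tends to
$$d_0=\sin(t_0+t_1)/\pi$$
as $\ell$ approaches any point of the equator, with finitely many exceptions.

The rotation $-W$ has unit quaternion $\big(-x_3\sin\frac\psi2,\ e_3\cos\frac\psi2+(x\times e_3)\sin\frac\psi2\big)$. A rotation $O$ with quaternion $(q_0,q)$ satisfies $|\ell+O\ell|^2=4(q_0^2+(q\cdot\ell)^2)$. Hence
$$\Phi_{\rm in}=2\cos\tfrac\psi2\;F(\tan\tfrac\psi2),\qquad F(s)=\int\sqrt{s^2x_3^2+(z+s(x\times e_3)\cdot\ell)^2}\,d\nu_{\rm in},$$
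and $F'(0)=0$.

Write $\ell=(\cos\phi,\sin\phi,\zeta)/\sqrt{1+\zeta^2}$ and $y=(x\times e_3)\cdot(\cos\phi,\sin\phi,0)$. Put $d_\iota(\phi)=\inf_{|\zeta|\le\iota}d(\ell)(1+\zeta^2)^{-2}$. For $x_3\ne0$ and $0<s\le\iota/2$, differentiate twice and substitute $\xi=\zeta+sy$ to obtain
$$F''(s)\ge\frac1{4\pi}\int_0^{2\pi}d_\iota(\phi)\int_{-\iota/2}^{\iota/2}\frac{x_3^2(\xi-sy)^2}{(s^2x_3^2+\xi^2)^{3/2}}\,d\xi\,d\phi .$$
Expand the square in the inner integral:

- The term odd in $\xi$ vanishes.
- The $s^2y^2$ term contributes at least $2y^2(1+4s^2/\iota^2)^{-1/2}$.
- The $\xi^2$ term contributes at least $x_3^2$ for small $s$, since $\int\xi^2(s^2+\xi^2)^{-3/2}d\xi\to\infty$.

The mean of $2y^2+x_3^2$ over $\phi$ is one, and $d_\iota\to d_0$ almost everywhere as $\iota\to0$. Thus $F'(s)\ge(d_0/2-o(1))s$ as $s\to0$, uniformly in $x$. Continuity extends this bound to $x_3=0$.

By (4), $F(0)\to\frac2\pi\int\bar a\bar b$ as $N\to\infty$. Therefore
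$$\frac{d\Phi_{\rm in}}{d\psi}=\frac{F'}{\cos(\psi/2)}-F\sin\tfrac\psi2\ \ge\ \Big(\frac\Delta{4\pi}-o(1)\Big)\psi,\tag{7}$$
where the error is made small by taking first $N$ large and then $\psi$ small.

*Outliers.* Let $q$ be the even extension of $\mathbf 1_{\mathcal B_N}$. The measure $\nu_{\rm out}$ is a product, whose two densities are the great-circle averages of $1-q$ and $q$. Great-circle averaging multiplies degree $l$ by $P_l(0)$ [13]. Also,
$$|m-m'|=\frac43-\sum_{l\ge1}\frac{4P_l(m\cdot m')}{(2l-1)(2l+3)}.$$
The kernel $P_l(m\cdot m')$ acts as $1/(2l+1)$ times the projection onto degree $l$. It follows that
$$\Phi_{\rm out}(W)=\text{const}+\sum_{l\ge2}\frac{4P_l(0)^2\,\langle q_l,q_l\circ W^{-1}\rangle}{(2l-1)(2l+1)(2l+3)} .$$

The generator of rotations about $x$ has norm $l$ in degree $l$. So each inner product has second $\psi$-derivative at most $l^2\|q_l\|^2$ in absolute value.

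For $l<N$ we have $q_l=b_l$, because $q-b$ contains only azimuthal frequencies that are nonzero multiples of $N$. A generator applied to the axially symmetric function $b_l$ has squared norm at most $\frac12l(l+1)\|b_l\|^2$. Placing one derivative on each factor gives this improved bound for $l<N$.

Hence $|d^2\Phi_{\rm out}/d\psi^2|\le\Lambda+O(1/N)$. Together with (7), this gives
$$\frac{d\Phi}{d\psi}\ge\Big(\frac{p\Delta}{4\pi}-(1-p)\Lambda-o(1)\Big)\psi .$$
The coefficient is positive by Lemma 1(c). ∎

### A.3 Passage to finitely many images

Write $i\sim j$ for an inlier within a class and $i\bowtie j$ for an inlier between classes. For $\omega=(\omega_i)\in(\mathbb R^3)^K$ and $\delta>0$, put
$$\mathcal E(\omega)=\frac1K\sum_{i<j,\ i\sim j}|(\omega_i-\omega_j)\times\ell_{ij}|,\qquad L_i(y)=\frac1K\sum_{j\bowtie i}\begin{cases}-y\cdot(\ell_{ij}\times e_3),&z_{ij}\ge\delta^2,\\ |y\times\ell_{ij}|,&z_{ij}<\delta^2.\end{cases}$$

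**Lemma 4.** *There is an absolute $c_0>0$ with the following property. Given $\kappa>0$, take $\delta$ small, then $N$ large, then $\varepsilon$ small. With probability tending to one, every admissible $B$ has $|A|,|B|\ge K/3$ and satisfies:*

(a) *$\mathcal E(\omega)\ge c_0\sum_i|\omega_i|$ whenever $\omega$ sums to zero on each class.*

(b) *$\sum_iL_i(\omega_i)\le(1-\eta)\mathcal E(\omega)+\kappa\sum_i|\omega_i|$ for all $\omega$.*

(c) *At $R^B$, for each $i$, the sum of $m_{ij}\times U_i^Ts_{ij}$ over outliers has norm at most $\kappa K$. At most $\kappa K$ of these outliers have residual shorter than $\delta$.*

*Proof.* Fix an image $i$ and its class, and consider an average over $j$ of bounded terms. Replacing $B$ by $B^\circ$ changes it by $O(\varepsilon)$. The terms are then independent given $R_i^*$. By Hoeffding's inequality, the average is within $o(1)$ of its mean, simultaneously for all $i$ and both classes. The same holds with two images fixed. Terms that are Lipschitz in a unit vector are handled by a finite net.

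Weak-* convergence is uniform on relatively compact subsets of $L^1$. For large $N$ we may therefore compute the means in (b) and (c), with arbitrarily small error, in the *averaged model*. In that model an image joins $B$ with probability $b(\theta)$, independently of its azimuth.

(a) Put $E_{ij}=|(\omega_i-\omega_j)\times\ell_{ij}|$ and $E_i=K^{-1}\sum_{k\sim i}E_{ik}$. Call $i\sim j$ *wide* if $|v_i\times v_j|\ge1/20$.

Each class has probability above $0.4$, and a strip $\{|v\cdot e|<1/20\}$ has probability $1/20$. Take $i,j$ in one class, and at most two strips determined by $v_i,v_j$. Since $0.3p^2>1/20$, at least $K/20$ indices $k$ avoid the strips and satisfy $k\sim i$ and $k\sim j$.

For a wide pair, take $e=\ell_{ij}$. Each such $k$ has
$$|\det(\ell_{ij},\ell_{jk},\ell_{ki})|\ge\det(v_i,v_j,v_k)^2\ge400^{-2}.$$
The three differences $\omega_i-\omega_j$, $\omega_j-\omega_k$, $\omega_k-\omega_i$ sum to zero. They lie within $E_{ij},E_{jk},E_{ki}$ of the three respective lines. The determinant bound gives $|\omega_i-\omega_j|=O(E_{ij}+E_{jk}+E_{ki})$. Averaging over $k$ gives $|\omega_i-\omega_j|=O(E_{ij}+E_i+E_j)$.

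For arbitrary $i,j$ in one class, take strips whose normals are orthogonal to $v_i$ and to $v_j$. Then $ik$ and $jk$ are both wide. Averaging over $k$ gives $|\omega_i-\omega_j|=O(E_i+E_j+\mathcal E/K)$. Averaging over $j$ and summing over $i$ proves (a).

(b) Call $i$ *polar* if $\theta_i\le\delta$. There are at most $\delta^2K$ polar images, and all belong to $A$.

If $i$ is not polar, only $O(\delta K)$ indices have $z_{ij}<\delta^2$, because $\ell_{ij}$ is uniform on a great circle up to sign. Lemma 2 then gives
$$L_i(\omega_i)\le-\frac1K\sum_{j\sim i}S_{C(i)}(v_i,v_j)\cdot(\omega_i\times\ell_{ij})+\tfrac\kappa2|\omega_i|.$$

At $u=e_3$, the line $\ell(u,v)$ is independent of the colatitude of $v$. Since $\beta/(1-\beta)<3/4$, continuity gives, for polar $i$,
$$L_i(\omega_i)\le\frac3{4K}\sum_{j\sim i}|\omega_i\times\ell_{ij}|+\tfrac\kappa2|\omega_i|.$$

Define antisymmetric vectors $S'_{ij}$ as follows. If neither index is polar, use $-S_{C(i)}(v_i,v_j)$. If only $i$ is polar, use a vector of length $3/4$ along $\omega_i\times\ell_{ij}$. If both are polar, use zero. These changes cost $O(\delta^2)|\omega_i|$, so for every $i$,
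$$L_i(\omega_i)\le\frac1K\sum_{j\sim i}S'_{ij}\cdot(\omega_i\times\ell_{ij})+\kappa|\omega_i|.$$
Sum over $i$, and use antisymmetry and $|S'_{ij}|\le1-\eta$.

(c) Mirroring a viewing line shifts its azimuth by $\pi$. In the averaged model the viewing lines of $R^B$ are therefore uniform. For an outlier, $y=R_j^Bc_{ji}$ is then uniform on the sphere and independent of $x=R_i^Bc_{ij}$. The vector $x\times(x-y)/|x-y|$ has mean zero, and $\Pr(|x-y|<\delta)=\delta^2/4$. ∎

### A.4 The inward-pointing property

Now allow rounded data. The Riemannian subgradients of $f/K$ are the vectors $g=(g_i)$ with
$$g_i=U_i[\tau_i],\qquad\tau_i=\frac1K\sum_{j\ne i}m_{ij}\times U_i^Ts_{ij}.$$

**Proposition 1.** *Take $\kappa=\eta c_0/16$. Choose, in order, $\delta$ small, $N$ large, and $r$, $\varrho$, $\varepsilon$ small. There is $c_1>0$ such that the following holds with probability tending to one, for all admissible $B$ and all $\varepsilon$-roundings. If $R\in\Omega_B$ and one of the $K+2$ functions $V$ has $V(R)\ge1/2$, then $\langle\nabla V,g\rangle\ge c_1$ for every subgradient $g$.*

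*Proof.* Let $O_C$ minimize $\sum_{i\in C}\|U_i-O\|^2$ over the component of $\mathrm O(3)$ containing these $U_i$. Then $\|O_C-M_C\|=O(\varrho)$. After a global rotation, $O_A=I$ and $W:=O_B=J+O(r)$. In particular,
$$\max_i\|R_i-R_i^B\|=O(r).\tag{8}$$

Let $[\omega_i]$ be the skew part of $O_{C(i)}^TU_i$, and put $\bar\omega=K^{-1}\sum_i|\omega_i|=O(\varrho)$. Then $O_C^TU_i=I+[\omega_i]+O(|\omega_i|^2)$. Optimality of $O_C$ gives $\sum_{i\in C}\omega_i=0$. Consequently,
$$\|M_C-O_C\|=O(r\bar\omega),\qquad\langle U_i-O_C,g_i\rangle=2\,\omega_i\cdot\tau_i .$$

*Motion of the class means.* Write $g_i=[\hat\tau_i]U_i$, where $\hat\tau_i=K^{-1}\sum_jU_im_{ij}\times s_{ij}$. The two terms belonging to any pair are opposite, since the cross product of $s_{ij}$ with its residual is zero. The class means of $g$ are therefore
$$\bar g_A=\frac K{|A|}[\widehat{\mathcal T}]+O(\varrho),\qquad\bar g_B=-\frac K{|B|}[\widehat{\mathcal T}]W+O(\varrho),\tag{9}$$
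where $\widehat{\mathcal T}=K^{-2}\sum_{i\in A,\,j\in B}U_im_{ij}\times s_{ij}$.

Below, $o(1)$ denotes an error that becomes uniformly small when $\varrho,\varepsilon$ are small and $K$ is large, with $N,r$ fixed. We claim that $\widehat{\mathcal T}=\mathcal T(W)+o(1)$. Replace each normalizing denominator by its maximum with $\iota$. The resulting integrand is Lipschitz, so the law of large numbers for U-statistics applies uniformly, using a finite net of matrices $W$. Applying the same argument to a Lipschitz cutoff, and using (6), shows that the replacement affects an $O(\iota)$ fraction of pairs. Letting $\iota$ be small proves the claim.

*Case $V=V_*$.* Here $r/2\le\|W-J\|\le2r$, so $W=e^{\psi[x]}J$ with $\psi\asymp r$. By (9),
$$r^2\langle\nabla V_*,g\rangle=-4\Big(\frac K{|A|}+\frac K{|B|}\Big)\sin\psi\;x\cdot\mathcal T(W)+o(1).$$
Lemma 3 and compactness give a positive lower bound.

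*Bounds for the other two cases.* If $i\bowtie j$ and $z_{ij}\ge\delta^2$, then (8) gives $U_i^Ts_{ij}=e_3+O(r/\delta^2)$. If an outlier has residual at least $\delta$ at $R^B$, its term changes by $O(r/\delta)$ in passing to $R$. By Lemma 4(c), inliers between classes and outliers together contribute at least
$$-L_i(\omega_i)-\big(3\kappa+O(r/\delta^2)\big)|\omega_i|\tag{10}$$
to $\omega_i\cdot\tau_i$.

For $i\sim j$, the residual is
$$\rho_{ij}=O_C\big((\omega_i-\omega_j)\times\ell_{ij}\big)+O(|\omega_i|^2+|\omega_j|^2+\varepsilon).$$
Since $s_{ij}\cdot\rho_{ij}=|\rho_{ij}|$ and $|s_{ij}|\le1$, every vector $y$ satisfies
$$s_{ij}\cdot y\ge|y|-2|y-\rho_{ij}|.\tag{11}$$

*Case $V=V_0$.* Combine the two terms of each pair $i\sim j$, and apply (11) with $y=O_C((\omega_i-\omega_j)\times\ell_{ij})$. With (10) and Lemma 4(b), this gives
$$\frac1K\sum_i\omega_i\cdot\tau_i\ge\frac\eta K\mathcal E(\omega)-\big(4\kappa+O(r/\delta^2)\big)\bar\omega-O(\varepsilon).$$
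By Lemma 4(a), the right side is at least $\eta c_0\bar\omega/2-O(\varepsilon)$. Hence
$$\varrho^2\langle\nabla V_0,g\rangle=\frac4K\sum_i\omega_i\cdot\tau_i+O(r\bar\omega)\ge\eta c_0\bar\omega-O(\varepsilon).$$
Also $\varrho^2/2\le\varrho^2V_0=O(r\bar\omega)$. A sufficiently small $\varepsilon$ therefore gives a positive lower bound.

*Case $V=V_i$.* Now $|\omega_i|\asymp r$. Let $\omega'$ have entry $\omega_i$ at $i$ and zero elsewhere. Subtracting its class mean and applying Lemma 4(a) gives $\mathcal E(\omega')\ge c_0|\omega_i|$.

Apply (11) with $y=O_C(\omega_i\times\ell_{ij})$, then use (10) and Lemma 4(b) for $\omega'$. This yields
$$\omega_i\cdot\tau_i\ge\tfrac12\eta c_0|\omega_i|-O(\varrho+\varepsilon).$$
On the other hand,
$$r^2\langle\nabla V_i,g\rangle=4\,\omega_i\cdot\tau_i+O\big(\varrho+r\|\bar g_{C(i)}\|\big).$$
By (9), continuity of $\mathcal T$, and $\mathcal T(J)=0$, the norm $\|\bar g_C\|$ is as small as desired when $r$ is small. The first term dominates. ∎

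### A.5 Completion of the proofs

*Proof of Theorem 1.* With probability tending to one, more than $K/2$ images have $t_0<\theta_i\le t_1$. There are then at least $2^{\lfloor\varepsilon K\rfloor}$ admissible sets.

Suppose two regions meet. By (8), the corresponding configurations agree within $O(r)$ at every index after a global rotation. They share an unmirrored index, so that rotation is $I+O(r)$. But at an index where the sets differ,
$$\|R_i^*-JR_i^*J\|=\sqrt8\sin\theta_i>1.$$
This contradiction proves disjointness.

For part 1, take $c\le\varrho/4$. All the functions $V$ are then at most $1/2$ on the stated neighborhood.

For part 2, by (8) it suffices to establish strict asymptotic bounds at $R^{B^\circ}$. Put $\xi=(\sigma_0^3+\sigma_1^3)/6=0.07271\ldots$. The $N$-fold symmetry gives
$$\mathbb E[\mathbf 1_{\mathcal B_N}vv^T]=\operatorname{diag}\big(\tfrac{\beta-\xi}2,\tfrac{\beta-\xi}2,\xi\big).$$
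Conjugation by $J$ fixes this matrix. The viewing directions of $R^{B^\circ}$ thus have limiting second moment $I/3$. The nonzero eigenvalues of $\Gamma$ are those of $\sum_i(I-R_ie_3e_3^TR_i^T)$, so $\|\Gamma\|_2/K\to2/3$.

On $B^\circ$ we have $R_i^{B^\circ}R_i^{*T}=J(I-2v_iv_i^T)$, and on its complement this product is $I$. Its mean tends to the positive definite matrix
$$\operatorname{diag}(1-\beta+\xi,\ 1-\beta+\xi,\ 1-2\beta+2\xi).$$
The error against $R^*$ therefore tends to six minus twice this trace, which is $8(\beta-\xi)=2.65\ldots$. Exchanging the classes gives $8(2/3-\beta+\xi)=2.67\ldots$ against the other hand.

By (3) and (4), inliers contribute $\frac{8p}\pi\int\bar a\bar b>0.49p$ to $f(R^{B^\circ})/K^2$, in the limit $K\to\infty$ followed by $N\to\infty$. They contribute zero at $R^*$. In the same limit, outliers contribute $\frac43(1-p)$ at both points, by the uniformity shown in the proof of Lemma 4(c). This proves part 2.

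For part 3, minimize $f$ over the compact set $\Omega_B$. Suppose some $V$ equals one at a minimizer. Let $g$ be the subgradient of $f/K$ of least norm there. Proposition 1 shows that $g\ne0$, and that every active $V$ strictly decreases in direction $-g$. The directional derivative of $f$ in that direction is $-K\|g\|^2<0$. A short step stays in $\Omega_B$ and lowers $f$, a contradiction. The minimizer is therefore interior. ∎

*Proof of Theorem 2.* Condition on the past, with $R^t\in\Omega_B$. Put $d_i=\mu_t|\mathcal N_i^t|\le h$ and $u=\mu_t\varpi K$, so that $\mathbb Ed_i\le u$. The QR retraction agrees with a tangent step up to a quadratic error. The increment of $U_i$ thus has norm $O(d_i)$ and mean $-\frac u2g_i+O(hu)$.

Each $V$ is quadratic. Its gradient in $U_k$ is $O(1/K)$, except possibly at one index, where it is $O(1)$. Its second-order increment is $O(d_i^2+K^{-1}\sum_kd_k^2)$, with $i$ that index. Hence its increment $Z$ satisfies
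$$|Z|\le Ch,\qquad\mathbb EZ^2\le Chu,\qquad\mathbb EZ\le-\tfrac u2\langle\nabla V,g\rangle+Chu,$$
where $C$ is independent of $K$.

Suppose $V\ge1/2$. Proposition 1 and the inequality $e^y\le1+y+y^2$ for $y\le1$ give
$$\mathbb Ee^{\gamma Z/h}\le1+\frac{\gamma u}h\Big(-\frac{c_1}2+Ch+C\gamma\Big)\le1$$
for a small constant $\gamma>0$ and all sufficiently small $h$. If instead $V<1/2$, its next value is at most $3/4$.

Stop the process at its first exit from $\Omega_B$. Since $V(R^0)\le1/2$, the stopped process satisfies
$$\mathbb Ee^{\gamma V(R^T)/h}\le(T+1)e^{3\gamma/(4h)}.$$
An exit requires some $V>1$. Markov's inequality and a union bound over the $K+2$ functions give the claim, after decreasing $c$ so that $c\le\gamma/4$.

For the full method, $Z$ is determined by the past. It is nonpositive whenever $V\ge1/2$, and otherwise the next value of $V$ is at most $3/4$. No exit can occur. ∎
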